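# Late Ruin of γ-reflected Processes with fBm Input: Where the Tax Equivalence Ends

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\tau_{\gamma,u}$ be the ruin time of a fractional Brownian risk process with Hurst index $H$, initial capital $u$ and loss-carry-forward tax at a fixed rate $\gamma\in(0,1)$. For large $u$, ruin typically occurs within $O(u^H)$ of a time $t_0u$, and the tax only multiplies its probability by a constant. We study how far this tax equivalence extends to $\mathbb P(T_u<\tau_{\gamma,u}<\infty)$ when $(T_u-t_0u)/u^H\to\infty$. For $H\le1/2$ there is an explicit $t_\gamma^*>t_0$ such that the equivalence holds if $\lim T_u/u<t_\gamma^*$, and fails by a factor exponential in $T_u^{2-2H}$ if $\lim T_u/u>t_\gamma^*$. For $H>1/2$ the ratio of the taxed to the untaxed probability stays bounded if and only if $T_u-t_0u=O(u^{2H+1/H-2})$.

## 1 Introduction

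Throughout, $\{X(t),t\in\mathbb R\}$ is a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. Its covariance is
$$R_s(t)=\tfrac12\left(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\right).$$
For $\gamma\in[0,1)$ and a continuous function $y$ with $y(0)=0$, put
$$\mathcal W_\gamma y(t)=y(t)-\gamma\min_{s\in[0,t]}y(s)=\max_{s\in[0,t]}\big[(1-\gamma)y(t)+\gamma(y(t)-y(s))\big].\tag{1}$$
The input $X(t)-ct$, $c>0$, gives the $\gamma$-reflected process $W_\gamma$. The process $u-W_\gamma$ models the surplus of an insurer who pays tax at rate $\gamma$ whenever its profit reaches a new record. The ruin time and the ruin probabilities are
$$\tau_{\gamma,u}=\inf\{t\ge0:W_\gamma(t)>u\},\quad \psi_{\gamma,T}(u)=\mathbb P(\tau_{\gamma,u}\le T),\quad\psi_{\gamma,\infty}(u)=\mathbb P(\tau_{\gamma,u}<\infty).$$

Hashorva, Ji and Piterbarg [4] proved the *tax equivalence*
$$\psi_{\gamma,\infty}(u)\sim\mathcal P_{2H}^{(1-\gamma)/\gamma}\,\psi_{0,\infty}(u),\qquad u\to\infty,\tag{2}$$
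where the factor is a Piterbarg constant. Hashorva and Ji [3], extending [5], showed that
$$\frac{\tau_{\gamma,u}-t_0u}{A(u)}\,\Big|\,(\tau_{\gamma,u}<\infty)\ \xrightarrow{d}\ N(0,1),\qquad t_0=\frac H{c(1-H)},\tag{3}$$
where $A(u)$ is a constant multiple of $u^H$ that does not depend on $\gamma$. Both results were carried over to other Gaussian inputs in [2]. Liu, Hashorva and Ji [7] treated short, intermediate and long surplus dependent horizons $T_u$. In each case the tax changes $\psi_{\gamma,T_u}(u)$ by a constant factor and leaves the limit law of the ruin time unchanged.

We ask how far these two conclusions of [7] can be pushed. If
$$(T_u-t_0u)/A(u)\to\infty,\tag{4}$$
then [7] gives $\psi_{\gamma,T_u}(u)\sim\psi_{\gamma,\infty}(u)$. All dependence on the horizon is then in the error term, which is the *late ruin probability*
$$\overline\psi_{\gamma,T_u}(u)=\psi_{\gamma,\infty}(u)-\psi_{\gamma,T_u}(u)=\mathbb P(T_u<\tau_{\gamma,u}<\infty).$$
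This is not the tail probability of a supremum, since the path must also avoid ruin before $T_u$.

The closest earlier work concerns $\gamma=0$. Mandjes, Norros and Glynn [9] gave a variational formula for the logarithmic decay rate of $\overline\psi_{0,T}(u)$ and related it to the busy period problem of [8, 10]. Formula (7) below is the taxed version of their Lemma 3.2, and we borrow their use of time reversal and scaling. For $H=1/2$ exact transforms are available from the Lévy theory [1]. We know of no earlier result on late ruin under (4) with $\gamma>0$ and $H\ne1/2$.

Theorem 2.2 below gives exact asymptotics of $\overline\psi_{\gamma,T_u}(u)$ before a critical time, where the tax equivalence survives. Theorems 2.3 and 2.4 give lower bounds showing that it fails afterwards. The reason for the failure is that a path which is ruined late has time to make a profit first, and the tax on this profit is lost.

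The results are stated in Section 2 and proved in Section 3. The Appendix solves an obstacle problem that determines one of the constants.

## 2 Main Results

A horizon $T_u\in(0,\infty)$ will be described by
$$m(u)=\frac{u+cT_u}{T_u^H},\qquad d(u)=\frac{cT_u}{u+cT_u},\qquad\theta(u)=(d(u)-H)\,m(u)^{2-1/H}.$$
The horizon $T_u=t_0u$ corresponds to $d(u)=H$. Write $R=R_1$ and let $\sigma_\gamma^2(s)=1-2\gamma R(s)+\gamma^2s^{2H}$ be the variance of $X(1)-\gamma X(s)$. The critical values are
$$d_\gamma=\inf_{0<s\le1}\frac{1-\sigma_\gamma(s)}{\gamma s},\quad t_\gamma^*=\frac{d_\gamma}{c(1-d_\gamma)}\quad(\gamma>0),\qquad d_0=\inf_{0<s\le1}\frac{R(s)}s.$$
Lemma 3.1 shows that, for $\gamma\in(0,1)$,
$$\begin{cases}H<d_\gamma<d_0<1,&H<1/2,\\ d_\gamma=1-\gamma/2,\ \ d_0=1,&H=1/2,\\ d_\gamma=d_0=H,&H>1/2.\end{cases}\tag{5}$$
Assuming (4) and $d(u)\to d\in[H,1]$, we distinguish three scenarios:

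* i) The subcritical horizon: either $H\le1/2$ and $d<d_\gamma$, or $H>1/2$ and $\theta(u)$ has a finite limit.
* ii) The moderately late horizon: $H>1/2$, $d=H$ and $\theta(u)\to\infty$.
* iii) The supercritical horizon: $d>d_\gamma$.

In scenario i) we put $\theta=\lim\theta(u)$. Thus $\theta=0$ if $H<1/2$, and $\theta=d-1/2$ if $H=1/2$.

Two constants are needed. For $\vartheta,\rho\ge0$ define the functionals
$$M^*(f)=\sup_{x\ge0}\left(f(x)-\tfrac12x^{2H}+\vartheta x\right),\qquad M_\rho(f)=\sup_{r\le\rho}\left(f(r)-\tfrac12|r|^{2H}-\vartheta r\right),\tag{6}$$
and set
$$\mathcal K_\gamma(\vartheta)=\mathbb E\,e^{\gamma M^*(X)},\qquad\mathcal G(\vartheta)=\mathbb E\left(e^{M_1(X)}-e^{M_0(X)}\right).$$
By self-similarity,
$$\mathcal K_\gamma(0)=\mathbb E\sup_{t\ge0}e^{\sqrt2X(t)-t^{2H}/\gamma}=\mathcal P_{2H}^{(1-\gamma)/\gamma}.$$
We write $\Psi$ for the standard normal tail and $(\mathbb H,\|\cdot\|)$ for the Cameron–Martin space of $X$. For comparison, we first recall Theorem 2.2 of [7], which our proofs do not use.

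**Theorem 2.1** ([7]). *Let $H,\gamma\in(0,1)$.*

*i) If $d(u)\to d<H$, then $\psi_{\gamma,T_u}(u)/\psi_{0,T_u}(u)$ tends to $\mathcal P_{2H}^{(1-\gamma)/\gamma}$, $\frac{2-2d}{2-2d-\gamma}$ or $1$, according as $H<1/2$, $H=1/2$ or $H>1/2$.*

*ii) If $(T_u-t_0u)/A(u)\to x\in(-\infty,\infty]$, then this ratio tends to $\mathcal P_{2H}^{(1-\gamma)/\gamma}$.*

Our first result extends the tax equivalence to late ruin.

**Theorem 2.2.** *Let $H\in(0,1)$ and $\gamma\in[0,1)$. In scenario i) the constants $\mathcal K_\gamma(\theta)$ and $\mathcal G(\theta)$ are positive and finite, and as $u\to\infty$*
$$\overline\psi_{\gamma,T_u}(u)\sim\mathcal K_\gamma(\theta)\,\frac{\mathcal G(\theta)}{1-e^{-\theta(u)}}\,\Psi(m(u))\sim\mathcal K_\gamma(\theta)\,\overline\psi_{0,T_u}(u).$$

For $H>1/2$ the equivalence already breaks down while $T_u\sim t_0u$. Put $p=2H/(2H-1)$ and
$$a_\gamma=\frac\gamma p\big(H(1-\gamma)\big)^{-\frac1{2H-1}},\qquad b_H=\frac{(2H-1)^2}{8H(1-H)}\,k_H^{-\frac1{2H-1}},\qquad k_H=\frac{H\,\Gamma(H+\frac12)\Gamma(2-2H)}{\Gamma(\frac32-H)}.$$

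**Theorem 2.3.** *Let $H>1/2$ and $\gamma\in[0,1)$. In scenario ii), as $u\to\infty$,*
$$\overline\psi_{\gamma,T_u}(u)=\Psi(m(u))\exp\big((a_\gamma-b_H+o(1))\,\theta(u)^p\big).$$

For later horizons the tax changes the decay rate itself. Given $d$ and a continuous $f$ with $f(0)=0$, write $y_f(t)=f(t)-dt$ and $w_f=\mathcal W_\gamma y_f$.

**Theorem 2.4.** *Let $H\in(0,1)$ and $\gamma\in[0,1)$. If (4) holds and $d(u)\to d\in[H,1]$, then*
$$\lim_{u\to\infty}\frac{-\log\overline\psi_{\gamma,T_u}(u)}{m(u)^2}=J_\gamma(d):=\inf\Big\{\tfrac12\|f\|^2:\ f\in\mathbb H,\ \sup_{[0,1]}w_f\le1-d\le\sup_{[1,\infty)}w_f\Big\}.\tag{7}$$
*Moreover, for $\gamma\in(0,1)$:*

*i) if $d\le d_\gamma$, then $J_\gamma(d)=J_0(d)=1/2$;*

*ii) if $H\le1/2$ and $d\le d_0$, then $J_0(d)=1/2$ and $J_\gamma(d)=\min_{0\le s\le1}\dfrac{(1-\gamma ds)^2}{2\sigma_\gamma^2(s)}$;*

*iii) if $d_\gamma<d\le1$, then $J_\gamma(d)<J_0(d)$.*

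**Corollary 2.5.** *Let $H,\gamma\in(0,1)$, assume (4), and put $Q(u)=\overline\psi_{\gamma,T_u}(u)/\overline\psi_{0,T_u}(u)$.*

*i) If $H\le1/2$ and $T_u/u\to s_0<t_\gamma^*$, then $Q(u)$ tends to the constant of Theorem 2.1 i), evaluated at $d=cs_0/(1+cs_0)$.*

*ii) If $T_u/u\to s_0\in(t_\gamma^*,\infty]$, then $T_u^{2H-2}\log Q(u)$ has a positive limit.*

*iii) If $H>1/2$, then $\limsup_{u\to\infty}Q(u)<\infty$ if and only if $T_u-t_0u=O(u^{2H+1/H-2})$.*

**Remarks.** a) By (2), the tax multiplies $\mathbb P(\tau_{\gamma,u}>T_u\mid\tau_{\gamma,u}<\infty)$ asymptotically by $Q(u)/\mathcal K_\gamma(0)$. The function $\mathcal K_\gamma$ is strictly increasing where it is finite, because $M^*(X)$ is a.s. attained at a positive time. Hence, for $H>1/2$ and under (4), the tail of the conditional ruin time is asymptotically free of $\gamma$ exactly when $T_u-t_0u=o(u^{2H+1/H-2})$. This exponent lies strictly between $H$ and $1$.

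b) In Theorem 2.3, $b_H$ is the cost of avoiding an earlier ruin and $a_\gamma$ is the gain due to the tax. They balance at a unique tax rate, which is about $0.19$ for $H=3/4$.

c) For $H\le1/2$ and $T_u/u\to t_\gamma^*$ we obtain only the logarithmic statement of Theorem 2.4 i). Whether $Q(u)$ is bounded in this borderline case is not decided here.

## 3 Proofs

Below, $C$ denotes positive constants that do not depend on $u$ and may change from line to line. All arguments apply equally along sequences $u_n\to\infty$. We always assume $d(u)\ge H$ and $d(u)\to d$, and we abbreviate
$$m=m(u),\qquad\delta=d(u)-H,\qquad\Delta=m^{-1/H}.$$
Then $m\to\infty$. Since $m\delta=c(1-H)(T_u-t_0u)/T_u^H$, condition (4) gives $m\delta\to\infty$. By self-similarity, $\tau_{\gamma,u}/T_u$ has the law of
$$\tau=\inf\{t\ge0:\mathcal W_\gamma Y(t)>v\},\qquad Y(t)=X(t)-m\,d(u)\,t,\quad v=m(1-d(u)).$$

We use the Borell–TIS and Dudley inequalities, the Cameron–Martin theorem and the Gaussian large deviation principle, all in their usual forms [6]. We also need three facts about $\mathbb H$.

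**(F1)** For $f\in\mathbb H$ we have $f(t)=\langle f,R_t\rangle$, $|f(t)-f(t')|\le\|f\||t-t'|^H$ and $\|f(a+b\,\cdot)-f(a)\|=|b|^H\|f\|$. The space $\mathbb H$ is the homogeneous Sobolev space of order $H+1/2$. The set $\mathbb D$ of smooth, compactly supported functions vanishing at $0$ is dense in it, and on $\mathbb D$ we have $\|f\|^2=\mathrm{const}\int|\mathcal Ff(\omega)|^2|\omega|^{2H+1}d\omega$, with $\mathcal F$ the Fourier transform.

**(F2)** Given $f\in\mathbb H$, $t\ge0$ and $\varepsilon>0$, there are $k\in\mathbb D$ and $r\in(0,1)$ such that $\|k\|\le\varepsilon$, $k=0$ on $(-\infty,t]$, and $(f+k)(t+r)-f(t)>r+r^{2H}$.

Indeed, the density of $\mathbb D$ gives $f(t+r)-f(t)=o(r^H)$. So we may take $k=r^Hk_0((\cdot-t)/r)$ with $r$ small, where $k_0\in\mathbb D$ is supported in $(0,2)$, $k_0(1)>0$ and $\|k_0\|=\varepsilon$.

**(F3)** For $h\in\mathbb H$ and a measurable set of paths $E$, the Cameron–Martin theorem and Chebyshev's inequality give
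$$\mathbb P(X\in E)\ge e^{-\|h\|^2/2-2\|h\|}\left(\mathbb P(X+h\in E)-\tfrac14\right).$$
If $h(1)=0$, the same holds with $X$ replaced by the bridge $\beta=X-X(1)R$, which is independent of $X(1)$.

Put $q(s)=d(u)s-R(s)$. On $[0,1]$ we have $R(s)+R(1-s)=1$, and hence $q(1)-q(1-s)=q(s)$. For $0\le s\le1/2$ and $|r|\le1/2$,
$$q(s)=\delta s-\tfrac12s^{2H}+O(s^2),\qquad q(1)-q(1+r)=-\delta r-\tfrac12|r|^{2H}+O(r^2).\tag{8}$$
Finally, let
$$V_d(s,t)=\frac{1-d+d(t-\gamma s)}{\sqrt{\operatorname{Var}(X(t)-\gamma X(s))}},\qquad0\le s\le t,\ t>0.$$

**Lemma 3.1.** *i) For $d\in[H,1]$, the function $t\mapsto\min_{s\le t}V_d(s,t)$ is strictly increasing on $[1,\infty)$ and tends to infinity.*

*ii) Let $\gamma>0$. If $d=H$ or $d<d_\gamma$, then $V_d(s,1)>1$ for all $s\in(0,1]$. For $d\in[H,1]$, we have $\min_sV_d(s,1)<1$ exactly when $d>d_\gamma$. Furthermore, (5) holds.*

**Proof of Lemma 3.1.** The variance in $V_d$ equals $(1-\gamma)t^{2H}+\gamma(t-s)^{2H}-\gamma(1-\gamma)s^{2H}\le t^{2H}$, which gives the divergence in i). For $\gamma>0$ its derivative in the direction $(1,\gamma)$ is
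$$2H\gamma(1-\gamma)\left(t^{2H-1}-(t-s)^{2H-1}-s^{2H-1}\right)<0,\qquad0<s<t,$$
while the numerator of $V_d$ is constant in that direction. Thus $V_d$ strictly decreases as $(s,t)$ moves in the direction $(-1,-\gamma)$, until $s=0$. Also $V_d(0,t)=(1-d+dt)/t^H$ is strictly increasing on $[1,\infty)$. These two facts give i).

They also give $V_H(s,1)>V_H(0,1-\gamma s)\ge1$ for $s\in(0,1]$, since $1-H+Ht\ge t^H$. The number $V_d(s,1)-1$ has the sign of $\frac{1-\sigma_\gamma(s)}{\gamma s}-d$. This proves the first two claims of ii), and shows that the quotient defining $d_\gamma$ exceeds $H$ at every $s$.

As $s\to0$ this quotient tends to $H$ if $H>1/2$, and to $\infty$ if $H<1/2$. So $d_\gamma=H$ and $d_\gamma>H$, respectively. For $H>1/2$ we have $R'(s)=H(s^{2H-1}+(1-s)^{2H-1})>H=R'(0)$ on $(0,1)$, so $d_0=H$. For $H<1/2$ the infimum $d_0$ is below $1$ and is attained at some $s\in(0,1)$. There $\sigma_\gamma(s)>1-\gamma R(s)$, so $d_\gamma<d_0$. For $H=1/2$, use $R(s)=s$ and $\sigma_\gamma^2(s)=1-\gamma(2-\gamma)s$. $\Box$

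The field $(X(t)-\gamma X(s))/(1-d+d(t-\gamma s))$ is a.s. bounded on $\{0\le s\le t,\ t\ge1\}$. Replacing $d$ by $d(u)$ changes its denominator by a factor that tends to $1$ uniformly. For any fixed subset $E$ of this region, the Borell–TIS inequality therefore gives
$$\limsup_{u\to\infty}m^{-2}\log\mathbb P\big(\exists(s,t)\in E:\ Y(t)-\gamma Y(s)\ge v\big)\le-\tfrac12\inf_EV_d^2.\tag{9}$$
On small squares we need a bound with the correct prefactor.

**Lemma 3.2.** *Let $G$ be a continuous centered Gaussian field on a closed square of side $\Delta$, with $\mathbb E(G(x)-G(x'))^2\le B|x-x'|^{2H}$ and $\operatorname{Var}G\ge1/B$. Let $L$ be continuous and put $\omega=\max(\frac12\operatorname{Var}G-L)$. Then, with $C$ depending only on $B$ and $H$,*
$$\mathbb P\big(\exists x:\ G(x)\ge mL(x)\big)\le Cm^{-1}e^{m^2\omega}.$$

**Proof of Lemma 3.2.** Fix $x_0$ in the square and write $G(x_0)=\sigma\mathcal N$ with $\mathcal N$ standard normal. Tilting the measure by $e^{mG(x_0)-m^2\sigma^2/2}$ adds to $G(x)$ the amount
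$$m\operatorname{Cov}(G(x),G(x_0))\le\tfrac m2(\operatorname{Var}G(x)+\sigma^2).$$
Put $U=m\sigma\mathcal N+m^2(\omega+\sigma^2/2)$ and $D=m\max_x(G(x)-G(x_0))\ge0$. The probability is then at most
$$e^{m^2\omega}\,\mathbb E\left(e^{-U};\,U\ge-D\right)\le e^{m^2\omega}\,\mathbb E\,e^{2D-|U|}.$$
Regressing $G(x)-G(x_0)$ on $\mathcal N$ gives $D\le C|\mathcal N|+D'$ with $D'$ independent of $\mathcal N$. Since $m^2\Delta^{2H}=1$, the Dudley and Borell–TIS inequalities give $\mathbb Ee^{2D'}\le C$. Finally $\mathbb Ee^{C|\mathcal N|-|U|}\le C/(m\sigma)$, because $e^{C|x|-x^2/2}$ is bounded. $\Box$

The next lemma describes the path given that $X(1)$ is close to $m$. Conditioning in this way is the classical device of Pickands and Piterbarg [11].

**Lemma 3.3.** *Let $\ell=\ell(u)\to0$ with $\delta\ell^{1-2H}\to\vartheta<\infty$, and assume $d<d_0$ if $H\le1/2$. Let $\xi_u$ be random continuous functions vanishing at $0$ and $1$ such that:*

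*a) $(\xi_u(\ell\,\cdot),\xi_u(1+\ell\,\cdot))$ converges in law, locally uniformly, to $(\xi^{(0)},\xi^{(1)})$;*

*b) $\sup_{t\in[0,2]}|\xi_u(t)|\big/\big(1+(\min(t,|1-t|)/\ell)^{3H/2}\big)$ is tight.*

*Fix $z\in\mathbb R$ and replace $X$ by $m(1-z\ell^{2H})R+m\ell^{2H}\xi_u$ in the definition of $Y$. Then, jointly for $\rho=0,1$,*
$$S_\rho:=\frac{\sup_{[0,1+\rho\ell]}\mathcal W_\gamma Y-v}{m\ell^{2H}}\ \xrightarrow{d}\ \gamma M^*(-\xi^{(0)})+M_\rho(\xi^{(1)})-z.$$

**Proof of Lemma 3.3.** We first show that, for large $u$,
$$q(s)\le C\ell^{2H}-s^{2H}/C,\qquad0\le s\le1+\ell.\tag{10}$$
Since $q(1)\to d-1<0$, it suffices to consider $s\le1$. If $H\le1/2$, then $q(s)\le-(1-d(u)/d_0)R(s)$ and $R(s)\ge s^{2H}/2$. If $H>1/2$, then $R(s)-Hs\ge s^{2H}/C$, and Young's inequality applies to $\delta s\le C\ell^{2H-1}s$. This proves (10).

We have $Y=-mq+m\ell^{2H}(\xi_u-zR)$ and $v=-mq(1)$. By (8) and a), the processes
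$$x\mapsto-\frac{Y(\ell x)}{m\ell^{2H}},\qquad r\mapsto\frac{Y(1+\ell r)-v}{m\ell^{2H}}$$
converge jointly in law, locally uniformly, to
$$-\xi^{(0)}(x)-\tfrac12x^{2H}+\vartheta x\qquad\text{and}\qquad\xi^{(1)}(r)-\tfrac12|r|^{2H}-\vartheta r-z.$$
On the ranges corresponding to the time interval $[0,1+\rho\ell]$, both are bounded above by $\zeta_u-|\cdot|^{2H}/C$ with $\zeta_u$ tight. This follows from (8), (10), b) and $q(1)-q(1-s)=q(s)$.

Hence their maximizers are tight and their maxima converge in law. In particular, with probability tending to $1$, the minimum of $Y$ on $[0,1+\rho\ell]$ precedes its maximum. On that event $\sup\mathcal W_\gamma Y=\max Y-\gamma\min Y$, and the claim follows. $\Box$

The process $\xi_u=\ell^{-H}\beta$ satisfies a) and b), with two independent fBm's as limits. Indeed, $\ell^{-H}X(\ell\,\cdot)$ and $\ell^{-H}(X(1+\ell\,\cdot)-X(1))$ are fBm's, and their cross-covariances are $O(\ell^{2-2H})$ on compact sets. The corrections involving $X(1)$ vanish in the limit by (8). Condition b) follows from $\sup_x|X(x)|/(1+|x|^{3H/2})<\infty$ a.s. and from (F1) applied to $R$.

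We now estimate $\Pi=\mathbb P(1<\tau\le1+\Delta)$. The events that ruin first occurs in different blocks are disjoint, so no double sum will appear.

**Lemma 3.4.** *The following statements do not require (4).*

*i) In scenario i), $\Pi/\Psi(m)\to\mathcal K_\gamma(\theta)\mathcal G(\theta)$, and both factors lie in $(0,\infty)$.*

*ii) In scenario ii), $\Pi\le\Psi(m)\exp((a_\gamma-b_H+o(1))\theta(u)^p)$.*

**Proof of Lemma 3.4.** On $\{1<\tau\le1+\Delta\}$ let $t=\tau$, and let $s$ be the first minimizer of $Y$ on $[0,t]$. If $\gamma=0$, take $s=0$ instead. Then
$$Y(t)-\gamma Y(s)=v,\qquad Y(t')\le Y(t)\quad\text{for }t'\in[s,t].\tag{11}$$
Fix $\eta\in(0,1/8)$. By (9), Lemma 3.1 ii) and continuity, the part of the event on which $s>\eta$ has probability at most $e^{-(1+\varepsilon')m^2/2}$ for some $\varepsilon'>0$. This is negligible in both scenarios. We cover the remaining range of $(s,t)$ by the squares $[j\Delta,(j+1)\Delta]\times[1,1+\Delta]$, $0\le j\le\eta/\Delta$. For $\gamma=0$ only $j=0$ is needed.

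Take $\kappa\ge1$, $\gamma'\in[0,1)$, a finite measure $\nu$ with compact support in $(0,\infty)$, and $\ell\ge\Delta$ with $\ell\to0$. Put $g_\nu=\int R_r\,\nu(dr)$ and
$$G(s,t)=X(1)-\gamma'X(s)+\kappa(X(t)-X(1))+\int\big(X(1)-X(1-\ell r)\big)\nu(dr),$$
$$L(s,t)=1+d(u)\Big(-\gamma's+\kappa(t-1)+\ell\int r\,\nu(dr)\Big).$$
Expanding the variance around $X(1)$, we find that $\Omega:=\frac12+\frac12\operatorname{Var}G-L$ equals
$$\gamma'q(s)+\kappa(q(1)-q(t))-\int q(\ell r)\,\nu(dr)+\tfrac12\operatorname{Var}(G-X(1)).$$
For $s\le1/4$ and $a,a'\in[1/2,2]$ we have $|\operatorname{Cov}(X(s),X(a)-X(a'))|\le Cs|a-a'|$. Together with (8), this gives on all the squares
$$\begin{aligned}\Omega\le{}&\gamma'\delta s-\tfrac12\gamma'(1-\gamma')s^{2H}-\int\left(\delta\ell r-\tfrac12(\ell r)^{2H}\right)\nu(dr)\\&+\tfrac12\left(\kappa\Delta^H+\ell^H\|g_\nu\|\right)^2+C(s^2+\ell^2),\end{aligned}\tag{12}$$
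where $C$ does not depend on $\eta$. The field $G$ satisfies the hypotheses of Lemma 3.2 on all the squares, with a common $B$.

*Statement i).* Choose $\ell=\Delta$, $\nu=0$, $\kappa=1+\varepsilon$ and $\gamma'=\kappa\gamma$. Then $G=\kappa(X(t)-\gamma X(s))-\varepsilon X(1)$. If (11) holds and $X(1)\le m-Z/m$, then $G\ge m(L+\varepsilon Z/m^2)$. With $s=\Delta x$, (12) gives
$$m^2\Omega\le\gamma'\theta(u)x-\left(\tfrac12\gamma'(1-\gamma')-C\eta^{2-2H}\right)x^{2H}+C.$$
For $\gamma>0$ and small $\varepsilon,\eta$, the right side is at most $C-x^{2H}/C$:

* for $H>1/2$, because $\theta(u)$ is bounded;
* for $H=1/2$, because $\theta<(1-\gamma)/2$;
* for $H<1/2$, because $\theta(u)x\le(2\eta)^{1-2H}x^{2H}$.

Summing the bound of Lemma 3.2 over the squares, we get for every $\gamma\in[0,1)$
$$\limsup_{u\to\infty}\frac{\mathbb P(1<\tau\le1+\Delta,\ X(1)\le m-Z/m)}{\Psi(m)}\le Ce^{-\varepsilon Z},\tag{13}$$
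with $C$ independent of $Z$. The rest of $\Pi$ equals
$$\frac{e^{-m^2/2}}{m\sqrt{2\pi}}\int_{-\infty}^Ze^{z-z^2/(2m^2)}\,\mathbb P\big(1<\tau\le1+\Delta\mid X(1)=m-z/m\big)\,dz.$$
Apply Lemma 3.3 with $\ell=\Delta$, $\vartheta=\theta$ and $\xi_u=\Delta^{-H}\beta$. The conditional probability lies between $\mathbb P(S_0<0<S_1)$ and $\mathbb P(S_0\le0\le S_1)$. For all but countably many $z$ it therefore tends to
$$\pi(z)=\mathbb P\big(M_0(X)<z-\gamma M^*(X')<M_1(X)\big),$$
where $X'$ is an independent copy of $X$. Dominated convergence and (13) show that $\int_{\mathbb R}e^z\pi(z)\,dz$ is finite and is the limit of $\Pi/\Psi(m)$. By Fubini's theorem this integral equals $\mathcal K_\gamma(\theta)\mathcal G(\theta)$.

Adding to $X$ a large smooth bump supported in $(0,1)$ makes $M_1>M_0$ with probability above $1/2$. So $\mathcal G(\theta)>0$ by (F3). Since $\mathcal K_\gamma(\theta)\ge1$, both factors lie in $(0,\infty)$.

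*Statement ii).* Choose
$$\ell=\delta^{1/(2H-1)},\qquad N=m^2\ell^{2H}=\theta(u)^p.\tag{14}$$
Then $N\to\infty$, $N=o(m^2)$, $\delta\ell=\ell^{2H}$ and $\ell/\Delta=N^{1/(2H)}$. Take $\gamma'=\gamma$ and $\kappa=1+\nu((0,\infty))$. Adding the inequality $\int(Y(t)-Y(1-\ell r))\,\nu(dr)\ge0$ to the equality in (11) gives $G(s,t)\ge mL(s,t)$. With $s=\ell x$, (12) becomes
$$m^2\Omega\le N\left[\gamma x-\left(\tfrac12\gamma(1-\gamma)-C\eta^{2-2H}\right)x^{2H}-\mathcal B(\nu)+o(1)\right],$$
where
$$\mathcal B(\nu)=\int\left(r-\tfrac12r^{2H}\right)\nu(dr)-\tfrac12\|g_\nu\|^2.$$
Each unit interval of $x$ meets $e^{o(N)}$ squares, and $\max_{x\ge0}(\gamma x-\frac12\gamma(1-\gamma)x^{2H})=a_\gamma$. Summing the bound of Lemma 3.2 and then letting $\eta\to0$, we obtain
$$\limsup_{u\to\infty} N^{-1}\log(\Pi/\Psi(m))\le a_\gamma-\mathcal B(\nu).$$
By Lemma 4.1, $\mathcal B(\nu)$ can be taken arbitrarily close to $b_H$. $\Box$

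**Proof of Theorem 2.2.** The first part of the argument also covers scenario ii). For fixed $u$, regard $m,\delta,\theta$ and $\Pi$ as functions of the horizon $T\ge T_u$. Then
$$T\frac{\partial\log m}{\partial T}=\delta,\qquad0\le T\frac{\partial\delta}{\partial T}\le1.\tag{15}$$
Let $T^{(0)}=T_u$ and $T^{(k+1)}=T^{(k)}(1+m_k^{-1/H})$, where the subscript $k$ denotes the value at $T^{(k)}$. Then $\overline\psi_{\gamma,T_u}(u)=\sum_{k\ge0}\Pi_k$. For each $\eta>0$, (9) and Lemma 3.1 show that the terms with $T^{(k)}>(1+\eta)T_u$ sum to at most $e^{-(1+\varepsilon')m_0^2/2}$ for some $\varepsilon'>0$. They are therefore negligible.

If $H\le1/2$, put $\Lambda=m^2/2$. If $H>1/2$, fix $\lambda>a_\gamma-b_H$ and put
$$\Lambda=m^2/2-\lambda\theta^p=m^2(1/2-\lambda\delta^p).$$
There are $\eta>0$ and $C$ such that $\Pi\le Cm^{-1}e^{-\Lambda}$ on $[T_u,(1+2\eta)T_u]$ for all large $u$. Otherwise there would be $u_n\to\infty$ and horizons $T_n\ge T_{u_n}$ with $T_n/T_{u_n}\to1$ and $me^{\Lambda}\Pi\to\infty$. Along a subsequence on which $\theta$ converges in $[0,\infty]$, this contradicts Lemma 3.4.

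After decreasing $\eta$, (15) gives $T\,\partial\Lambda/\partial T\ge m^2\delta/2$ on the same interval. For $H>1/2$ this uses $p>2$ and $\delta\le\delta_0+2\eta$ with $\delta_0\to0$. Thus $\Lambda_{k+1}-\Lambda_k\ge\theta_k/4\ge\theta_0/C$, and
$$\Pi_k\le Cm_0^{-1}e^{-\Lambda_0}e^{-k\theta_0/C}\qquad\text{whenever }T^{(k)}\le(1+\eta)T_u.\tag{16}$$

Now assume scenario i) and fix $K$. For $k\le K/\theta_0$ we have
$$\log(T^{(k)}/T_u)\le K/(m_0^2\delta_0)=o(\delta_0),$$
because $m_0\delta_0\to\infty$. By (15), uniformly in these $k$,
$$\delta_k\sim\delta_0,\qquad m_k\sim m_0,\qquad(m_k^2-m_0^2)/2=k\theta_0+o(1).$$
Lemma 3.4 i) applies to every choice $k=k(u)$ in this range. Hence, uniformly,
$$\Pi_k\sim\mathcal K_\gamma(\theta)\mathcal G(\theta)\Psi(m_0)e^{-k\theta_0}.$$
By (16), the remaining terms with $T^{(k)}\le(1+\eta)T_u$ contribute at most $Ce^{-K/C}\Psi(m_0)/(1-e^{-\theta_0})$. Letting $K\to\infty$ proves the first equivalence. The second follows by applying the first with $\gamma=0$, which is allowed because $d_\gamma\le d_0$. $\Box$

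**Proof of Theorem 2.3.** The upper bound follows by summing (16) and letting $\lambda\downarrow a_\gamma-b_H$.

For the lower bound, take $\ell,N$ from (14), put $\vartheta=1$ in (6), and fix $\varepsilon>0$. By (F1), the functionals (6) are continuous on $\mathbb H$. For $f=\gamma R_x$ we have
$$\gamma M^*(f)-\tfrac12\|f\|^2\ge\gamma x-\tfrac12\gamma(1-\gamma)x^{2H}.$$
So there is $g_0\in\mathbb D$ with $\gamma M^*(g_0)-\frac12\|g_0\|^2\ge a_\gamma-\varepsilon$.

With $g$ from Lemma 4.1, the function $r\mapsto-g(-r)$ has $M_0=0$ and squared norm $2b_H$. Applying (F2) at $t=0$ and then approximating, we find $g_1\in\mathbb D$ with
$$0\le M_0(g_1)<M_1(g_1),\qquad\tfrac12\|g_1\|^2\le b_H+\varepsilon.$$

Put $h(t)=m\ell^{2H}\big(g_1((t-1)/\ell)-g_0(t/\ell)\big)$. For large $u$ we have $h(0)=h(1)=0$. By (F1) and the Riemann–Lebesgue lemma,
$$\|h\|^2=N\left(\|g_0\|^2+\|g_1\|^2+o(1)\right).$$
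Since $\beta/(m\ell^{2H})=N^{-1/2}\ell^{-H}\beta$, Lemma 3.3 applies to $\xi_u=(\beta+h)/(m\ell^{2H})$, with limit $(-g_0,g_1)$. Therefore $\mathbb P(S_0<0<S_1)\to1$ for each $z$ in the nonempty interval
$$\mathcal I=\big(\gamma M^*(g_0)+M_0(g_1),\ \gamma M^*(g_0)+M_1(g_1)\big).$$
Condition on $X(1)=m-zN/m$ with $z\in\mathcal I$, and apply (F3) to $\beta$. This gives
$$\begin{aligned}\overline\psi_{\gamma,T_u}(u)&\ge\frac{Ne^{-m^2/2}}{m\sqrt{2\pi}}\,e^{-\|h\|^2/2-2\|h\|}\int_{\mathcal I}e^{zN-z^2N^2/(2m^2)}\left(\mathbb P(S_0<0<S_1)-\tfrac14\right)_+dz\\&\ge\Psi(m)\exp\big(N(a_\gamma-b_H-2\varepsilon-o(1))\big).\end{aligned}$$
Letting $\varepsilon\to0$ completes the proof. $\Box$

**Proof of Theorem 2.4.** Call $f$ *admissible* if it satisfies the constraint in (7).

*The upper bound in (7).* By (9) and Lemma 3.1 i), the event $\{K<\tau<\infty\}$ can be ignored when $K$ is large. On $\{1<\tau\le K\}$ and for large $u$, the path $X/m$ belongs to the closed set
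$$\Big\{f\in C[0,K]:\ f(0)=0,\ \sup_{[0,1]}w_f\le1-d+\varepsilon,\ \sup_{[1,K]}w_f\ge1-d-\varepsilon\Big\}.$$
Apply the large deviation principle and let $\varepsilon\downarrow0$. The infima converge because the rate function has compact level sets.

*The lower bound in (7).* Let $f$ be admissible. Since $w_f(t)\to-\infty$, the supremum over $[1,\infty)$ is attained. By (F2) we may assume, at an arbitrarily small cost in norm, that $w_f(t')>1-d$ for some $t'>1$.

Replace $X$ by $X+m(1-2\varepsilon)f$ in $Y$. For small $\varepsilon$ we then have $\mathbb P(\mathcal W_\gamma Y(t')>v)\to1$. By (1), the map $\mathcal W_\gamma$ is subadditive, positively homogeneous, and monotone in the increments of its argument. Hence, for large $u$,
$$\mathcal W_\gamma Y\le(1-\varepsilon)v+\mathcal W_\gamma\big(X-\varepsilon m\,d(u)\,\cdot\big)\quad\text{on }[0,1].$$
The probability that the last term ever exceeds $\varepsilon v/2$ is the ruin probability with capital $\varepsilon u/2$ and premium rate $\varepsilon c$, which tends to $0$. So the shifted path has $1<\tau<\infty$ with probability tending to $1$, and (F3) completes the proof of (7).

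*Statement i).* The Cauchy–Schwarz inequality and Lemma 3.1 i) give
$$J_\gamma(d)\ge\tfrac12\min_sV_d(s,1)^2,\qquad\gamma\in[0,1).\tag{17}$$
If $d\le d_0$, then $y_R\ge0$ and $y_R(t)=1-d-y_R(1-t)\le1-d$ on $[0,1]$. So $R$ is admissible for every $\gamma$, and $\|R\|=1$. With Lemma 3.1 ii), this proves i). It also shows that $J_0(d)=1/2$ for $d\le d_0$.

*Statement ii).* Let $s$ minimize $V_d(\cdot,1)$, and put
$$\lambda=\frac{1-\gamma ds}{\sigma_\gamma^2(s)},\qquad f=\lambda(R-\gamma R_s)=\lambda(1-\gamma)R+\lambda\gamma(R-R_s),\qquad y=y_f.$$
Since $\|f\|=V_d(s,1)$, by (17) it suffices to show that $f$ is admissible. For $s'\in[0,1]$,
$$f(1)-\gamma f(s')\le\|f\|\sigma_\gamma(s')\le1-\gamma ds',$$
with equality at $s'=s$. Thus $y(s)=\min_{[0,1]}y\le0$ and $w_f(1)=1-d$.

The derivative $(R-R_s)'$ is symmetric about the midpoint of $[s,1]$. Since $H\le1/2$, the derivative $R'$ is convex on $(0,1)$ and symmetric about $1/2$. Consequently
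$$y(1)-y(1-r)\ge y(s+r)-y(s)\ge0,\qquad0\le r\le1-s,$$
and so $w_f\le1-d$ on $[s,1]$.

On $(0,s)$ we have $(R-R_s)'\le0$. Also $\lambda(1-\gamma)\le f(1)=1+\gamma y(s)\le1$. Hence $y'\le y_R'$ on $(0,s)$, and (1) gives $w_f\le w_R=y_R\le1-d$ there. This proves ii).

*Statement iii).* For $d_\gamma<d\le d_0$ the claim follows from ii) and Lemma 3.1 ii). So let $d>d_0$. Let $I_\gamma(d)$ be the infimum of $\frac12\|f\|^2$ subject to $\sup_{[0,1]}w_f=w_f(1)=1-d$. Rescaling the first time $t\ge1$ at which $w_f(t)=1-d$ to $1$, we get
$$J_\gamma(d)=\inf_{t\ge1}\frac{(1-d+dt)^2}{t^{2H}}\,I_\gamma\Big(\frac{dt}{1-d+dt}\Big).$$
The infimum defining $J_0(d)$ is attained, by weak compactness and (F1), and $dt/(1-d+dt)\ge d$. It is therefore enough to prove that $I_\gamma(d)<I_0(d)$ for all $d\in(d_0,1]$.

Let $f_0$ be the minimizer for $I_0(d)$. It is unique, because the constraint set is closed and convex. By (F1), the time reversal $\widetilde f(t)=f(1)-f(1-t)$ is a linear isometric involution of $\mathbb H$.

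*Step 1: $\min_{[0,1]}y_{f_0}<0$.* Suppose not. Then $\widetilde f_0$ also satisfies the constraint, so $\widetilde f_0=f_0$. Let $h\in\mathbb H$ satisfy $h(1)=0$ and $h\ge0$ on $[0,1]$. Both $f_0-\varepsilon h$ and $f_0+\varepsilon\widetilde h$ satisfy the constraint for all $\varepsilon>0$. Hence
$$0\le\langle f_0,\widetilde h\rangle=\langle f_0,h\rangle\le0.$$
Every $h\in\mathbb D$ with $h(1)=0$ is a difference of two such functions: add and subtract a large multiple of an element of $\mathbb D$ that equals $t(1-t)$ on $[0,1]$. By density, $f_0$ is orthogonal to the hyperplane $\{h:h(1)=0\}$, so $f_0=R$. But $y_R$ takes negative values on $[0,1]$ when $d>d_0$, a contradiction.

*Step 2: a property of the busy period path.* Let $g_*$ be the element of least norm in
$$\mathcal C=\{g\in\mathbb H:\ g(r)\ge dr\text{ for }r\in[0,1]\}.$$
We claim that $g_*(r)-dr$ is nonincreasing on $[1,\infty)$. We have $\langle g_*,h\rangle\ge0$ whenever $h\ge0$ on $[0,1]$. By the bipolar theorem, $g_*$ lies in the closed convex cone generated by the functions $R_x$, $x\in[0,1]$.

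For $H\le1/2$ these functions are nonincreasing on $[1,\infty)$, and the claim follows. For $H>1/2$ they are concave there, and so is $g_*$. If the claim failed, then $g_*(r)\ge dr$ would hold on some $[0,b]$ with $b>1$. Then $g_*(b\,\cdot)/b\in\mathcal C$ would have the smaller norm $b^{H-1}\|g_*\|$, which is impossible.

*Step 3: a deformation of $f_0$.* Note that $\widetilde f_0\in\mathcal C$. Let $g$ move first along the segment from $\widetilde f_0$ to $g_*$, and then along the curve $a\,g_*(\cdot/a)$ as $a$ decreases from $1$ to $0$. On the segment we set $a=1$. Every $g\ne\widetilde f_0$ on this path has $\|g\|<\|f_0\|$.

Put $f=\widetilde g$. The number $w_f(1)$ varies continuously along the path. By Step 1 it starts above $1-d$, and it tends to $-(1-\gamma)d<0$ as $a\to0$. So $w_f(1)=1-d$ for some $f$ with $\|f\|<\|f_0\|$.

For this $f$ we have $y_f(1)-y_f(1-r)=g(r)-dr$. This is nonnegative for $r\le a$, so $w_f\le w_f(1)$ on $[1-a,1]$. By Step 2, $y_f$ is nonincreasing on $[0,1-a]$, so $w_f\le0$ there. Thus $I_\gamma(d)\le\frac12\|f\|^2<I_0(d)$. $\Box$

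**Proof of Corollary 2.5.** Statement i) follows from Theorem 2.2. For $H=1/2$, note that $M^*(X)$ is exponential with parameter $1-2\theta=2-2d$. Statement ii) follows from Theorem 2.4 iii), since $m=cT_u^{1-H}/d(u)$.

For iii), the stated condition on $T_u$ is equivalent to the boundedness of $\theta(u)$. Pass to subsequences along which $d(u)$ converges and $\theta(u)$ converges in $[0,\infty]$. If the second limit is finite, then $Q(u)$ has a finite limit by Theorem 2.2. Otherwise $Q(u)\to\infty$, by Theorem 2.3 when $d=H$ and by Theorem 2.4 iii) when $d>H$. $\Box$

## 4 Appendix: An Obstacle Problem for fBm

The lemma below finds the function of least norm lying above $r-r^{2H}/2$. Its contact set is an interval starting at $0$, as suggested by the most probable busy period path in [8].

**Lemma 4.1.** *Let $H>1/2$ and $\varrho=k_H^{-1/(2H-1)}$. There is a measure $\nu$ on $(0,\varrho)$ with $\int r^H\nu(dr)<\infty$ such that $g=\int R_r\,\nu(dr)$ satisfies*
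$$g(r)\ge r-\tfrac12r^{2H}\quad(r\ge0),\qquad\text{with equality on }[0,\varrho],\qquad\|g\|^2=2b_H.$$
*The restrictions $\nu_n$ of $\nu$ to $[1/n,\varrho]$ are finite measures, and $\mathcal B(\nu_n)\to b_H$.*

**Proof of Lemma 4.1.** Put $\alpha=H-1/2$, let $\mathrm B$ denote the Beta function, and define
$$F(a)=\int_0^\infty\left(z^{2\alpha-1}-|z-a|^{2\alpha-1}\right)z^{-\alpha}dz=|a|^\alpha F(\operatorname{sgn}a).$$
We integrate the identities
$$\big(z^{1-\alpha}(z+1)^{2\alpha-1}\big)'=\alpha z^{-\alpha}(z+1)^{2\alpha-1}+(1-2\alpha)z^{-\alpha}(z+1)^{2\alpha-2},$$
$$\big(z^{-\alpha}(z-1)^{2\alpha}\big)'=\alpha(z-1)^{2\alpha-1}\left(z^{-\alpha}+z^{-\alpha-1}\right)$$
over $(0,Z)$ and $(1,Z)$, respectively, and let $Z\to\infty$. This gives
$$F(-1)=\frac{1-2\alpha}\alpha\mathrm B(1-\alpha,1-\alpha)=-\mathrm B(-\alpha,1-\alpha),\qquad F(1)=0.$$

Let $\mu(dx)=F(-1)^{-1}x^{-1-\alpha}(1-x)^{-\alpha}dx$ on $(0,1)$. Then $\int x^H\mu(dx)<\infty$, so $g_\mu=\int R_x\,\mu(dx)$ belongs to $\mathbb H$. In the sense of distributions on $(0,\infty)$,
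$$g_\mu''(r)=H(2H-1)\int\left(r^{2\alpha-1}-|r-x|^{2\alpha-1}\right)\mu(dx).$$
The substitution $x=1/(1+z)$ turns the integral into $r^{2\alpha-1}\big(F(1/r-1)-F(-1)\big)/F(-1)$. Therefore
$$\left(g_\mu(r)+\tfrac12r^{2H}\right)''=H(2H-1)\,r^{2H-2}(1-1/r)_+^\alpha.$$
So $g_\mu(r)+\frac12r^{2H}$ is convex on $[0,\infty)$, linear on $[0,1]$, and zero at $0$. Its slope on $[0,1]$ is
$$g_\mu(1)+\frac12=\frac12+\frac{\mathrm B(1+\alpha,1-\alpha)+\mathrm B(-\alpha,1-\alpha)-\mathrm B(-\alpha,2+\alpha)}{2F(-1)}=\frac{H\,\mathrm B(1+\alpha,1-\alpha)}{\alpha F(-1)}=k_H.$$
Here the convergent integral of $1-(1-x)^{2H}$ against $\mu$ was evaluated by analytic continuation in the first argument of $\mathrm B$. Hence $g_\mu(r)\ge k_Hr-\frac12r^{2H}$, with equality on $[0,1]$, and
$$\|g_\mu\|^2=\int\left(k_Hx-\tfrac12x^{2H}\right)\mu(dx)=\frac{\alpha k_H}{1-2\alpha}-\frac{\alpha k_H}{1+2\alpha}=\frac{(2H-1)^2}{4H(1-H)}\,k_H.$$

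Let $\nu$ be the image of $\mu$ under $x\mapsto\varrho x$. Then $g(r)=\varrho^{2H}g_\mu(r/\varrho)$ and $\|g\|^2=\varrho^{2H}\|g_\mu\|^2$. Since $\varrho^{2H-1}k_H=1$, the stated properties of $g$ follow. Finally, dominated convergence gives $\mathcal B(\nu_n)\to\int g\,d\nu-\frac12\|g\|^2=b_H$. $\Box$
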